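# A short proof of correctness of the dual network exterior point simplex algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual network exterior point simplex algorithm (DNEPSA) solves the uncapacitated minimum cost network flow problem from a given dual feasible tree. Its intermediate trees may be neither primal nor dual feasible. Geranis, Paparrizos and Sifaleras proved it correct for non-degenerate problems. This paper gives a short, self-contained proof of their theorem. The case analysis of the original proof is replaced by one observation: the dual point found by the ratio test is the same for the trees before and after the pivot. Two further arguments remove the non-degeneracy assumption. Both stopping tests are valid however ties between arcs are broken, and the algorithm always terminates when they are broken by smallest index.

**Keywords.** Minimum cost flow, exterior point simplex algorithm, parametric simplex method, degeneracy.

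**Mathematics Subject Classification.** 90C27, 90C35, 90C49.

## 1. Introduction

The minimum cost network flow problem (MCNFP) asks for the cheapest way to meet the demands at the nodes of a directed network from the available supplies [1]. The classical network simplex algorithms move between spanning trees and keep either primal or dual feasibility. Exterior point simplex algorithms, introduced by Paparrizos [8, 9], may lose both along the way. A survey is given in [10].

DNEPSA is an algorithm of this kind for the uncapacitated MCNFP, proposed by Geranis, Paparrizos and Sifaleras [6]. In [7] they proved its correctness: *on a non-degenerate problem, started from a dual feasible tree, DNEPSA stops after finitely many iterations, and either returns an optimal flow or correctly reports infeasibility.* Theirs is the only proof of this theorem known to us. It tracks the variables through a table of update formulas, with five cases for basic arcs and five for non-basic arcs. Its central step [7, Thm. 4.4] consists of three inductions on signs and ratios.

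The proof below needs no update formula for the dual variables. Let $s$ be the vector of reduced costs, $d$ the direction vector and $\alpha$ the minimum ratio. The dual solution $s+\alpha d$ is determined by its values on any spanning tree, and it visibly takes the required values on the next tree. It therefore survives the pivot unchanged, for both types of iteration. Everything else follows in a few lines.

The ingredients have earlier sources. The vector $s+\alpha d$ appears in [7, Thm. 4.5], the picture of a feasible path accompanying the basic one is explained in [10], and the decrease of primal infeasibility is noted in [6]. That two adjacent bases agree at a breakpoint is the principle of the parametric simplex method of Gass and Saaty [5]. For connections between pivot rules and parametric programming, see Terlaky and Zhang [11]. Our anti-cycling argument is Bland's [3], adapted to DNEPSA. Cycling-free rules are already known for an exterior point algorithm for linear programming [9] and for the related monotonic build-up algorithm [2, 4]. For DNEPSA, [7] reports only experimental evidence that the smallest index rule avoids cycling.

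Section 2 fixes the notation and Section 3 states the algorithm. Section 4 contains the complete proof of the theorem of [7]. Section 5 extends the theorem to degenerate problems, and Section 6 concludes.

## 2. Problem statement and notation

Let $G=(N,A)$ be a connected directed network with node–arc incidence matrix $M$, real costs $c$, and real supplies $b$ that sum to zero. The uncapacitated MCNFP is

$$
\text{minimize } c^Tx \quad\text{subject to}\quad Mx=b,\quad x\ge 0. \tag{2.1}
$$

A *flow* is any solution of $Mx=b$. A *tension* is a vector $p=M^Tw$, that is, $p_{ij}=w_i-w_j$ for some node potentials $w$. A *dual solution* is a vector $y$ for which $c-y$ is a tension. A flow or a dual solution is *feasible* if it is non-negative. We use three elementary facts.

**(F1)** Let $T$ be a spanning tree. Exactly one flow vanishes outside $T$ (solve from the leaves). Exactly one tension takes prescribed values on $T$ (propagate $w$ from a root). Hence exactly one dual solution takes prescribed values on $T$.

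**(F2)** If $p=M^Tw$ and $Mz=0$, then $p^Tz=0$. In particular, $p^Tx$ has the same value for all flows $x$.

**(F3)** If a feasible flow $x$ and a feasible dual solution $y$ satisfy $y^Tx=0$, then $x$ is optimal. Indeed, (F2) gives $c^T(u-x)=y^T(u-x)=y^Tu\ge0$ for every feasible flow $u$.

An arc $e\notin T$ closes a unique cycle with $T$. Its *cycle vector* $z^e$ equals $+1$ on $e$ and on the cycle arcs oriented like $e$, $-1$ on the other cycle arcs, and $0$ elsewhere. It satisfies $Mz^e=0$.

## 3. Algorithm description

A *state* of DNEPSA is a spanning tree $T$ partitioned into two sets $I_-$ and $I_+$. The state determines the flow $x$ that vanishes outside $T$, the dual solution $s$ that vanishes on $T$, and the direction vector

$$
d_e=\begin{cases}1, & e\in I_-,\\ 0, & e\in I_+,\\ -\sum_{f\in I_-}z^e_f, & e\notin T.\end{cases} \tag{3.1}
$$

The following steps are Algorithm 1 of [7], with arcs denoted by single letters.

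**Step 0 (Initialization).** Take the given tree $T$, for which $s\ge0$. Put $I_-=\{e\in T:x_e<0\}$ and $I_+=T\setminus I_-$.

**Step 1 (Stopping tests).** If $I_-=\emptyset$, return $x$ as optimal. Otherwise put $J_-=\{e\notin T: s_e\ge0,\ d_e<0\}$. If $J_-=\emptyset$, report infeasibility.

**Step 2 (Entering arc).** Choose an arc $g$ attaining

$$
\alpha=\min\{\,s_e/(-d_e): e\in J_-\}, \tag{3.2}
$$

and write $z=z^g$.

**Step 3 (Leaving arc).** With $\min\emptyset=+\infty$, compute

$$
\theta_1=\min\{-x_e: e\in I_-,\ z_e=1\},\qquad
\theta_2=\min\{x_e: e\in I_+,\ z_e=-1\}, \tag{3.3}
$$

and put $\theta=\min\{\theta_1,\theta_2\}$. If $\theta_1\le\theta_2$, choose an arc $k$ attaining $\theta_1$ (*type A*). Otherwise choose an arc $k$ attaining $\theta_2$ (*type B*).

**Step 4 (Pivot).** Pass to the state

$$
I_-'=I_-\setminus\{k\},\qquad I_+'=(I_+\setminus\{k\})\cup\{g\}, \tag{3.4}
$$

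and return to Step 1.

Primes always refer to the next state. Since $d_g<0$, some arc of $I_-$ has $z_e=1$, so $\theta_1$ is finite and $k$ exists. Since $k$ lies on the cycle of $g$, the set $T'=I_-'\cup I_+'$ is a spanning tree. The flow $x+\theta z$ vanishes outside $T'$, so

$$
x'=x+\theta z. \tag{3.5}
$$

## 4. Mathematical proof of correctness

We need only two consequences of non-degeneracy.

**(N1)** Every iteration has $\theta>0$.

**(N2)** In every type A iteration, only one arc attains $\theta_1$.

A failure of either condition produces a basic arc with zero flow. Both are used in [7], in the proofs of Theorems 4.1 and 4.3 respectively. The termination proof there also uses $s_g>0$, which ours does not require.

We begin with termination.

**Theorem 4.1.** *Under (N1), DNEPSA performs finitely many iterations. Each changes the cost by $\theta s_g$, which is a strict increase whenever $s_g>0$.*

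*Proof.* Let $\varphi=-\sum_{e\in I_-}x_e$. Since $x'_k=0$, equations (3.5) and (3.1) give

$$
\varphi'=\varphi-\theta\sum_{e\in I_-}z_e=\varphi+\theta d_g. \tag{4.1}
$$

Under (N1) we get $\varphi'<\varphi$, so none of the finitely many states occurs twice. By (F2), the cost changes by $\theta c^Tz=\theta s^Tz=\theta s_g$. □

The last line of (3.1) says that $d^Tz^e=0$. By (F1) and (F2), $d$ is therefore the tension equal to $1$ on $I_-$ and $0$ on $I_+$. This gives the description on which the proof rests:

$$
y(\lambda):=s+\lambda d\ \text{ is the unique dual solution equal to }\lambda\text{ on }I_-\text{ and }0\text{ on }I_+. \tag{4.2}
$$

The next theorem states what the iterations preserve.

**Theorem 4.2.** *Every state reached by DNEPSA has the following properties.*

*(a) $x\le0$ on $I_-$ and $x\ge0$ on $I_+$. Under (N2), $x<0$ on $I_-$.*

*(b) $y(\lambda)\ge0$ for some $\lambda\ge0$, and $J_-=\{e\in A:d_e<0\}$. If $J_-\ne\emptyset$, then $\alpha$ is the largest such $\lambda$.*

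*Proof.* (a) Step 0 gives these signs, with $x<0$ on $I_-$. If the signs hold before a pivot, then $\theta\ge0$, so $x'_g\ge0$. By (3.3), the step $x+\theta z$ ends as soon as a flow moving towards zero reaches it, so no flow crosses zero. A negative flow reaches zero only if its arc attains $\theta_1$ in a type A iteration. Under (N2), that arc is $k$, which leaves $I_-$.

(b) Initially $y(0)=s\ge0$. Suppose that $y(\lambda)\ge0$ with $\lambda\ge0$ in some state. If $d_e<0$, then $e\notin T$ and $s_e\ge-\lambda d_e\ge0$. Thus $J_-$ consists of all arcs on which $y(t)$ decreases with $t$. If $J_-\neq\emptyset$, then by (3.2), $\alpha$ is the first value of $t\ge\lambda$ at which a decreasing coordinate is zero. Hence $\alpha$ is the largest $t$ with $y(t)\ge0$, and $y_g(\alpha)=0$.

By (3.4), the dual solution $y(\alpha)$ then equals $\alpha$ on $I_-'$ and $0$ on $I_+'$. Applying (4.2) to the next state yields

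$$
y'(\alpha)=y(\alpha)\ge0. \tag{4.3}
$$

The induction continues with $\lambda=\alpha$. □

It remains to justify the two ways of stopping.

**Theorem 4.3.** *Under (N2), a report of infeasibility by DNEPSA is correct.*

*Proof.* Here $J_-=\emptyset$ and $I_-\ne\emptyset$. Theorem 4.2 gives $d\ge0$ and $d^Tx=\sum_{e\in I_-}x_e<0$. By (F2), every flow $u$ has $d^Tu<0$, so no flow is non-negative. □

**Theorem 4.4.** *A flow returned by DNEPSA is optimal, and its tree is dual feasible.*

*Proof.* Here $I_-=\emptyset$, so $d=0$. Theorem 4.2 gives $x\ge0$ and $s=y(\lambda)\ge0$. Since $s^Tx=0$, (F3) applies. □

This completes the proof of the correctness theorem of [7].

**Remark 4.5.** The results above include Theorems 4.1–4.3 and 4.5–4.7 of [7]. The auxiliary Theorem 4.4 of [7] is no longer needed, but it can be recovered. Let $\lambda$ be the previous minimum ratio, or $0$ at the start. If $s_e<0$, then $y_e(\lambda)\ge0$ gives $d_e>0$ and $s_e/(-d_e)\le\lambda\le\alpha$.

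The strict inequality stated in [7] follows because $\lambda<\alpha$ when there is no dual degeneracy, that is, when no non-basic reduced cost is zero and (3.2) has no ties. This is clear at the start. If $\lambda<\alpha$, an arc $e\notin T$ with $y_e(\alpha)=0$ must have $d_e<0$, so it is $g$. Outside $T'$, the vector $y'(\alpha)$ can thus vanish only at $k$. That requires type B, in which case $d'_k=-d_g>0$. Hence $\alpha<\alpha'$.

## 5. Correctness on degenerate problems

We now drop (N1) and (N2). Identities (4.1) and (4.3), Theorem 4.4, and Theorem 4.2 apart from the claim $x<0$ on $I_-$ were proved without them. Only the infeasibility test and termination need further argument.

The set $I_-$ may now contain arcs with zero flow. The infeasibility test remains valid because Step 3 prefers type A when $\theta_1=\theta_2$.

**Theorem 5.1.** *On any instance of (2.1), and for any choice of minimizers in (3.2) and (3.3), a report of infeasibility by DNEPSA is correct.*

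*Proof.* Let $d^*$ be the final direction vector. It is a tension, and $d^*\ge0$ by Theorem 4.2(b). By (F2), it suffices to find one flow $u$ with $(d^*)^Tu<0$. Consider the first state in which $d^*$ vanishes on $I_+$. Such a state exists, since the final state is one.

If it is the initial state, take its flow as $u$. This flow is negative on the initial $I_-$, which contains the non-empty final $I_-$, where $d^*=1$. Hence $(d^*)^Tu<0$.

Otherwise, the iteration leading to this state removed from $I_+$ an arc $k$ with $d^*_k>0$, so it had type B. In the notation of that iteration, take $u=x+\theta_1z$. This flow vanishes outside $I_-\cup I_+'\cup\{k\}$. Also $u\le0$ on $I_-$ by Theorem 4.2(a) and (3.3), while $d^*=0$ on $I_+'$. Therefore

$$
(d^*)^Tu\le d^*_ku_k=d^*_k(\theta_2-\theta_1)<0. \qquad\square
$$

For termination we use the tie-breaking rule of the implementation in [7] and the argument of Bland [3].

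**Theorem 5.2.** *Number the arcs, and choose the minimizer of smallest index in (3.2) and in each minimum of (3.3). Then DNEPSA, started from a dual feasible tree, terminates on every instance of (2.1).*

*Proof.* Otherwise the algorithm runs through a loop of states. The set $I_-$ never gains an arc, so it is constant on the loop and all iterations there have type B. By (4.1), $\varphi$ never increases. Hence $\theta=0$ on the loop and $x$ is constant. By (4.3) and Theorem 4.2(b), $\alpha$ never decreases. Hence $\alpha$ is constant on the loop, and by (4.3) so is $y=y(\alpha)$.

Call an arc *moving* if it lies in some, but not all, trees of the loop. A moving arc $e$ both enters and leaves, so $y_e=x_e=0$. Let $q$ be the moving arc of largest index. Let $T$ and $d$ belong to an iteration of the loop in which $q$ enters, and let $z$ be the cycle vector of one in which $q$ leaves. Then $d_q<0$ and $z_q=-1$.

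Since $z$ is the cycle vector of an entering arc, (3.1) gives $\sum_{e\in I_-}d_ez_e=\sum_{e\in I_-}z_e>0$. But $d^Tz=0$ by (F2), so some arc $e\notin I_-$ has $d_ez_e<0$. As $d_e\ne0$, this arc is outside $T$. As $z_e\ne0$, it lies in some tree of the loop. It is therefore moving. It differs from $q$, since $d_qz_q>0$, so its index is smaller than that of $q$.

If $d_e<0$, then $e\in J_-$ and $y_e=0$, so $e$ attained $\alpha$ when $q$ entered. If $z_e<0$, then $e$ belonged to $I_+$ with $x_e=0$ when $q$ left, so it attained $\theta_2$. In either case the rule would not have chosen $q$, a contradiction. □

## 6. Conclusions and future work

The correctness of DNEPSA rests on identity (4.3), which holds because a dual solution is determined by its values on a spanning tree. Theorems 4.4, 5.1 and 5.2 show further that, given a dual feasible starting tree and the smallest index rule, DNEPSA is correct on every uncapacitated instance, degenerate or not.

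These arguments give no polynomial bound on the number of iterations, so they do not settle the question of worst-case complexity raised in [7]. The parametric description (4.2) may be a useful starting point for it.

## References

[1] R.K. Ahuja, T.L. Magnanti and J.B. Orlin, *Network flows: theory, algorithms and applications*. Prentice Hall, Englewood Cliffs, NJ (1993).

[2] K.M. Anstreicher and T. Terlaky, A monotonic build-up simplex algorithm for linear programming. *Oper. Res.* **42** (1994) 556–561.

[3] R.G. Bland, New finite pivoting rules for the simplex method. *Math. Oper. Res.* **2** (1977) 103–107.

[4] Z. Csizmadia, T. Illés and A. Nagy, The s-monotone index selection rules for pivot algorithms of linear programming. *Eur. J. Oper. Res.* **221** (2012) 491–500.

[5] S. Gass and T. Saaty, The computational algorithm for the parametric objective function. *Nav. Res. Logist. Q.* **2** (1955) 39–45.

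[6] G. Geranis, K. Paparrizos and A. Sifaleras, A dual exterior point simplex type algorithm for the minimum cost network flow problem. *Yugosl. J. Oper. Res.* **19** (2009) 157–170.

[7] G. Geranis, K. Paparrizos and A. Sifaleras, On a dual network exterior point simplex type algorithm and its computational behavior. *RAIRO-Oper. Res.* **46** (2012) 211–234.

[8] K. Paparrizos, An infeasible (exterior point) simplex algorithm for assignment problems. *Math. Program.* **51** (1991) 45–54.

[9] K. Paparrizos, An exterior point simplex algorithm for (general) linear programming problems. *Ann. Oper. Res.* **46–47** (1993) 497–508.

[10] K. Paparrizos, N. Samaras and A. Sifaleras, Exterior point simplex-type algorithms for linear and network optimization problems. *Ann. Oper. Res.* **229** (2015) 607–633.

[11] T. Terlaky and S. Zhang, Pivot rules for linear programming: a survey on recent theoretical developments. *Ann. Oper. Res.* **46–47** (1993) 203–233.
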